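# A SHORT PROOF OF THE POLYHEDRAL APPROXIMATION THEOREM FOR THE SECOND-ORDER CONE

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the theorem of Ben-Tal and Nemirovski that, for every $k\ge1$ and $\epsilon\in(0,1]$, the cone $\{(y,t)\in\mathbf R^k\times\mathbf R \mid \|y\|_2\le t\}$ is approximated within the factor $1+\epsilon$ by an explicit linear system with $O(1)k\ln(2/\epsilon)$ inequalities and additional variables. We keep their binary tree of variables, but replace their sequence of rotations with one fixed substitution, which halves the error bound each time it is applied. The argument consists of

(i) the identity $(a-b)^2+2(a+b-t)^2-(2t-a-b)^2=2(a^2+b^2-t^2)$, which settles the case $k=2$;

(ii) one telescoping sum, which passes to arbitrary $k$.

With a second identity, the same proof gives a system of the same order of size whose coefficients are integers of absolute value at most 9.

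## 1. Introduction

A conic quadratic constraint $\|Ax-b\|_2\le c^Tx-d$ says that an affine image of $x$ lies in the Lorentz cone

$$\mathbf L^k=\{(y,t)\in\mathbf R^k\times\mathbf R\mid \|y\|_2\le t\}.$$

To handle such constraints by linear programming, it is therefore enough to have a small linear system that nearly describes $\mathbf L^k$. Following Ben-Tal and Nemirovski (2001), we call a system $\Pi(y,t,u)\ge0$ of $q_k$ homogeneous linear inequalities in $(y,t)$ and in additional variables $u\in\mathbf R^{p_k}$ a *polyhedral $\epsilon$-approximation* of $\mathbf L^k$ when

(i) every $(y,t)\in\mathbf L^k$ extends to a solution $(y,t,u)$;

(ii) every solution satisfies $\|y\|_2\le(1+\epsilon)t$.

Our subject is the main theorem of their paper, stated here with the constant that our proof gives.

**THEOREM 1.1 (Ben-Tal and Nemirovski).** *For every positive integer $k$ and every $\epsilon\in(0,1]$, there is an explicit polyhedral $\epsilon$-approximation of $\mathbf L^k$ with*

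$$p_k+q_k\le 26\,k\log_2\frac2\epsilon. \tag{1}$$

The original proof splits $\mathbf L^k$ into copies of $\mathbf L^2$ arranged in a binary tree, the "tower of variables." In each copy, a planar vector is rotated through the angles $\pi/4,\pi/8,\dots$ and folded into the upper half-plane after each rotation. One follows the shrinking sector that contains the vector, closes the system with an inequality fitted to the last sector, and estimates a product of secants over the levels of the tree. Glineur (2000) reduced the size of this system. Kaibel and Pashkovich (2011) derived its planar part from a general theory of reflection relations. Kocuk (2021) made the system rational by taking the angles from Pythagorean triples. All these versions locate a point on the circle by exact or approximate bisection, with a different map at each step.

Our observation is that the point need not be located at all. *It suffices to magnify the amount by which it violates the conic constraint.* One fixed linear map, preceded by taking absolute values, keeps the points of $\mathbf L^2$ in $\mathbf L^2$ and at least doubles the relative violation of the others. After $m$ steps, the crude test $|x_1|,|x_2|\le t$ therefore rejects every point whose initial relative violation exceeded $2^{-m}$. The angles, the sectors, the fitted last inequality and the trigonometric estimates all disappear. We also analyze the tree by a single weighted sum, so that there are no levels, no product of errors, and no padding of $k$ to a power of 2.

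Several ingredients are borrowed. The tree, the use of higher accuracy near its root, and the relaxation of $a=|x|$ to $a\ge|x|$ are due to Ben-Tal and Nemirovski. The numbering of the tree is that of a heap (Williams 1964). Our identity comes from the classical descent proof of the irrationality of $\sqrt2$. Alternating sign changes with a fixed automorphism of $\mathbf L^2$ is familiar from the descent on Pythagorean triples (Berggren 1934, Romik 2008). In approximation, the closest precedent for repeating a fixed map is the tent-map expansion of $x^2$ on an interval (Yarotsky 2017), which yields linear relaxations of the epigraph of that function without trigonometry (Beach et al. 2022). That device is again a bisection, now of an interval. The proof below invokes no result from any of these papers.

Theorem 1.1 is proved in §2. In §3 we obtain bounded integer coefficients and compare constants.

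## 2. The construction

For $k=1$ the inequalities $-t\le y\le t$ describe the cone exactly, so we assume $k\ge2$.

**A tree of variables.** Consider variables $z_1,\dots,z_{2k-1}$, where

$$z_1=t,\qquad (z_k,\dots,z_{2k-1})=y,$$

and $z_2,\dots,z_{k-1}$ are new. We shall require each triple $(z_{2i},z_{2i+1},z_i)$, $1\le i<k$, to lie approximately in $\mathbf L^2$. The pairs $\{2i,2i+1\}$ partition $\{2,\dots,2k-1\}$, so for any reals $w_1,\dots,w_{2k-1}$,

$$\sum_{i=1}^{k-1}\left(w_{2i}+w_{2i+1}-w_i\right)=\sum_{i=k}^{2k-1}w_i-w_1. \tag{2}$$

**Halving the error for $\mathbf L^2$.** Put

$$Q(a,b,t)=a^2+b^2-t^2,\qquad \Phi(a,b,t)=\left(a-b,\ \sqrt2\,(a+b-t),\ 2t-a-b\right).$$

Then

$$Q(\Phi(a,b,t))=2\,Q(a,b,t). \tag{3}$$

Indeed, with $s=a+b$, this is the sum of the identities

$$(a-b)^2=2a^2+2b^2-s^2,\qquad 2(s-t)^2-(2t-s)^2=s^2-2t^2.$$

Define cones $\mathbf K_m\subset\mathbf R^3$ by

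$$
\begin{aligned}
\mathbf K_0&=\{(x_1,x_2,t)\mid |x_1|\le t,\ |x_2|\le t\},\\
\mathbf K_{m+1}&=\{(x_1,x_2,t)\mid \exists\,a\ge|x_1|,\ b\ge|x_2|:\ \Phi(a,b,t)\in\mathbf K_m\}.
\end{aligned}
\tag{4}
$$

Since $\Phi$ is linear, each step adds two variables and four homogeneous linear inequalities. Thus $\mathbf K_m$ is described by $4m+4$ such inequalities with $2m$ additional variables.

**PROPOSITION 2.1.** *For every $m\ge0$,*

(i) $\mathbf L^2\subset\mathbf K_m$;

(ii) *every $(x_1,x_2,t)\in\mathbf K_m$ satisfies $t\ge0$ and $Q(x_1,x_2,t)\le2^{-m}t^2$.*

**PROOF.** Both claims are evident for $m=0$. We pass from $m$ to $m+1$, writing $t'=2t-a-b$ for the last coordinate of $\Phi(a,b,t)$.

**PROOF OF (i).** Given $(x_1,x_2,t)\in\mathbf L^2$, take $a=|x_1|$ and $b=|x_2|$. Then $t'\ge0$ because $a,b\le t$, and $Q(\Phi(a,b,t))\le0$ by (3). Hence $\Phi(a,b,t)\in\mathbf L^2\subset\mathbf K_m$. □

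**PROOF OF (ii).** Let $(x_1,x_2,t)\in\mathbf K_{m+1}$, with $a,b$ as in (4). By induction $t'\ge0$, so $2t=t'+a+b\ge0$. If $a+b\le t$, then $Q(x_1,x_2,t)\le(a+b)^2-t^2\le0$. Otherwise $0\le t'<t$, and (3) and the induction hypothesis give

$$2\,Q(x_1,x_2,t)\le2\,Q(a,b,t)=Q(\Phi(a,b,t))\le2^{-m}(t')^2\le2^{-m}t^2.\qquad\square$$

**PROOF OF THEOREM 1.1.** Let $\eta=\epsilon/(2k)$. The approximation is the system

$$(z_{2i},z_{2i+1},z_i)\in\mathbf K_{m_i},\qquad m_i=\left\lceil\log_2\frac1{i\eta}\right\rceil,\qquad i=1,\dots,k-1, \tag{5}$$

where each membership is written out by (4) with its own additional variables. There are three things to verify.

1. *Every $(y,t)\in\mathbf L^k$ extends to a solution.* Set $z_i=\sqrt{z_{2i}^2+z_{2i+1}^2}$ successively for $i=k-1,\dots,2$. With $w_i=z_i^2$, identity (2) reads $z_2^2+z_3^2-t^2=\|y\|_2^2-t^2$, and the right side is nonpositive. So all the triples in (5) lie in $\mathbf L^2$, and Proposition 2.1(i) applies.

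2. *Every solution satisfies $\|y\|_2\le(1+\epsilon)t$.* Proposition 2.1(ii) gives $t\ge0$ and
$$z_{2i}^2+z_{2i+1}^2\le(1+i\eta)z_i^2\le e^{i\eta}z_i^2,\qquad 1\le i<k.$$
For the numbers $w_i=e^{-i\eta}z_i^2$ we therefore have $w_{2i}+w_{2i+1}\le e^{-2i\eta}(z_{2i}^2+z_{2i+1}^2)\le w_i$. Since $2k\eta=\epsilon$, identity (2) yields
$$e^{-\epsilon}\|y\|_2^2\le\sum_{i=k}^{2k-1}w_i\le w_1\le t^2.$$
It remains to note that $e^{\epsilon/2}\le1+\epsilon$ for $0<\epsilon\le1$.

3. *The size obeys* (1). Since $k^k/k!\le e^k$,
$$M\equiv\sum_{i=1}^{k-1}m_i\le\sum_{i=1}^{k}\log_2\frac{4k}{i\epsilon}=k\log_2\frac4\epsilon+\log_2\frac{k^k}{k!}\le k\log_2\frac{4e}{\epsilon}.$$
The system has $p_k=k-2+2M$ additional variables and $q_k=4(k-1)+4M$ inequalities. As $\log_2(4e)<7/2$,
$$p_k+q_k\le5k+6M\le 26k+6k\log_2\frac1\epsilon\le26\,k\log_2\frac2\epsilon.\qquad\square$$

## 3. Concluding remarks

The accuracy enters (5) only through the number of times a fixed step is repeated. A single integer replacement for $\Phi$ therefore makes the whole system integral. For comparison, the coefficients of the closed-form integer system of Kocuk (2021, Proposition 5) grow with the accuracy; his bound on them is $4\lceil\log_2k\rceil/(\epsilon\ln2)$.

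**PROPOSITION 3.1.** *For every positive integer $k$ and every $\epsilon\in(0,1]$, the cone $\mathbf L^k$ has a polyhedral $\epsilon$-approximation with $p_k+q_k\le O(1)k\ln(2/\epsilon)$, where $O(1)$ is an absolute constant, in which each inequality has at most four nonzero coefficients, all of them integers of absolute value at most 9.*

**PROOF.** The case $k=1$ is as before. For $k\ge2$, replace $\Phi$ in (4) with

$$\Psi(a,b,t)=(a+8b-4t,\ \ 8a+b-4t,\ \ 9t-4a-4b).$$

Expanding the squares gives $Q(\Psi(a,b,t))=49\,Q(a,b,t)$. For $a,b\ge0$, the last coordinate $t'=9t-4a-4b$ has three properties:

- $a,b\le t$ implies $t'\ge0$;
- $t'\ge0$ implies $t\ge0$;
- $a+b>t$ implies $t'<5t$.

The proof of Proposition 2.1 thus goes through with $(25/49)^m$ in place of $2^{-m}$. Since $(25/49)^2<1/2$, it suffices to use $2m_i$ steps in (5) in place of $m_i$.

To keep the coefficients from compounding under substitution, introduce at each step three variables equal to the coordinates of $\Psi(a,b,t)$, and write each of these equations as two inequalities. A step then costs five variables and ten inequalities, all of the required form. □

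The brevity of the proof has a price in the constant. After the equations are eliminated, one rotation of Ben-Tal and Nemirovski costs one variable and two inequalities, and it divides the error by about 4. One step of (4) costs twice as much and divides our error bound by 2. The rotations therefore give the better size estimate as $\epsilon\to0$, by a factor of about 4. The order of the bound is the same, and for $k\ge2$ and $\epsilon\le1/2$ this order is optimal (Ben-Tal and Nemirovski 2001, Proposition 3.1).
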